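# Contextual Cascading Bandits with Lists of Unbounded Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the position discounts $\gamma_k$ must decay for a linear contextual cascading bandit to stay learnable when lists can be arbitrarily long. We study the minimax regret over all ground sets, feasible sets and feature sequences, in dimension $d\ge2$ with horizon $T\ge d^3$. For undiscounted lists of length at most $K$, it is $\Theta(\min\{T,d\sqrt{T\log(KT)}\})$. With no length limit, it is sublinear if and only if $\gamma_k\to0$. For $\gamma_k=(\log_2(k+1))^{-\tau}$, it is of order $d^{2\tau}T^{1-\tau}$ when $0\le\tau<1/2$ and of order $d\sqrt{T\log T}$ when $\tau>1/2$. For arbitrary discounts, we determine it up to a universal constant when each feasible list is clicked with probability at most $1/2$, and up to a factor $O(\sqrt{\log\log(KT)})$ otherwise. Our algorithm is not computationally efficient.

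## 1. Introduction

In the model of Li et al. (2016), a user scans a list of at most $K$ items and stops at her first click. A click at position $k$ earns $\gamma_k$. Their regret bound has order $d\sqrt{KT}\log(C_\gamma T)$, up to a problem-dependent factor, where $C_\gamma=\sum_k\gamma_k^2$. Later work removed the factor $\sqrt K$, which suggests that list length is irrelevant. Can we then learn with lists of any length, as in an endless feed? If not, how much discounting is needed?

We find that the relevant quantity is $\sum_k\gamma_k^2/k$. Assume throughout that $d\ge2$ and $T\ge d^3$, and let

$$n=\lfloor T/d^2\rfloor,\qquad N=\min\{K,2^n\},\qquad H_\gamma=\gamma_1^2\log T+\sum_{k=1}^N\frac{\gamma_k^2}{k}. \tag{1}$$

In the worst case, every algorithm has regret $\Omega(d\sqrt{TH_\gamma})$ (Theorem 3.7). We match this for all discounts on *low-click* instances, in which each feasible list is clicked with probability at most $1/2$, and we give a second upper bound for all instances (Theorem 3.3). The following minimax rates result, with no low-click assumption.

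| Length limit | Discount $\gamma_k$ | Order of minimax regret |
|---|---|---|
| $K\le T^{O(1)}$ | arbitrary | $\gamma_1d\sqrt{T\log T}$ |
| any $K$ | $1$ | $\min\{T,d\sqrt{T\log(KT)}\}$ |
| none | $(\log_2(k+1))^{-\tau}$, $0\le\tau<1/2$ | $d^{2\tau}T^{1-\tau}$ |
| none | $(\log_2(k+1))^{-\tau}$, $\tau>1/2$ | $d\sqrt{T\log T}$ |

So the decay of the discount matters only when $K$ is superpolynomial in $T$, and there it can change the exponent of $T$. The standard discounted cumulative gain (DCG) weights have $\tau=1$. For them $C_\gamma=\infty$, yet unbounded lists are no harder than single items, up to a constant.

The lower bound holds because a list three times as long is sensitive to one more ternary digit of the unknown parameter. The environment can pose a new problem at each digit. Digit $j$ is worth $\gamma_{3^j}$, and the hardest division of the horizon among the digits gives $\sum_j\gamma_{3^j}^2\asymp\sum_k\gamma_k^2/k$. These instances use signed, time-varying features and exponentially many items in $d$.

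## 2. Related Works

Cascading bandits were introduced by Kveton et al. (2015) and Combes et al. (2015), the latter with position-dependent rewards. Vial et al. (2022) observed that click probabilities of order $1/K$ are the hard case, which we use at every scale. For linear features they proved $\tilde O(\sqrt{Td(d+K)})$ regret at large $T$, and Liu et al. (2023) obtained $\tilde O(d\sqrt T)$. We determine the optimal logarithmic factor, with no lower-order terms, and show that it must depend on $K$. Choi et al. (2025) showed that regret eventually decreases in $K$ when click probabilities stay away from zero, which they do not in our instances.

For single items the rate $d\sqrt{T\log T}$ is known. Upper bounds follow from Foster et al. (2020) and Zhang (2022). The lower bound is due to Li et al. (2019), and ours builds on their idea of epochs at geometrically spaced scales. What we add is that long lists create further scales, weighted by the discounts. Jin (2026) studies the dependence on the number of actions, over which we take the worst case.

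Our algorithm follows the estimation-to-decisions scheme of Foster et al. (2021). Splitting a reward into prefix rewards appears in Katariya et al. (2016). Lemma 3.4 is a truncated form of the trace–rank argument of Russo & Van Roy (2016). Truncation is needed because a list reveals at most one click, however attractive its items are. Dong et al. (2019) also used a combinatorial argument to handle saturation, in logistic bandits.

## 3. Cascading Bandits with Lists of Unbounded Length

### 3.1. Setting

Let $E$ be a finite ground set. Let $\mathcal S$ be a nonempty set of lists of distinct items, each of length at most $K$. We write $K=\infty$ when there is no limit. The discounts satisfy $1\ge\gamma_1\ge\gamma_2\ge\cdots$, with $\gamma_k>0$ for $k\le K$ and $\gamma_k=0$ for $k>K$.

In round $t$ the agent sees features $X_{t,a}\in\mathbb R^d$ with $\|X_{t,a}\|_2\le1$. They may depend on the past and on an unknown $\theta_*$ with $\|\theta_*\|_2\le1$. Item $a$ attracts the user with probability $\theta_*^\top X_{t,a}\in[0,1]$, independently of the other items. The agent plays $\mathbf A_t\in\mathcal S$ and sees the outcomes up to and including the first click, or all outcomes if there is no click.

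For a round $t$, a list $A=(a_1,a_2,\dots)$ and a parameter $\theta$, write

$$w_i=\theta^\top X_{t,a_i},\qquad q_i=\prod_{j<i}(1-w_j),\qquad F_k(A,\theta)=1-q_{k+1}.$$

Positions beyond the end of $A$ have the zero feature. Thus $F_k$ is the probability of a click in the first $k$ positions. The expected reward and the regret are

$$f_t(A,\theta)=\sum_i\gamma_iq_iw_i,\qquad R(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{A\in\mathcal S}f_t(A,\theta_*)-f_t(\mathbf A_t,\theta_*).$$

Since $q_iw_i=F_i-F_{i-1}$, for every $m$ we have

$$\sum_{i\le m}\gamma_iq_iw_i=\sum_{k<m}(\gamma_k-\gamma_{k+1})F_k+\gamma_mF_m. \tag{2}$$

An instance consists of $\theta_*$ and a rule for the features. The minimax regret is

$$\mathcal R(T)=\sup_{E,\mathcal S}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}R(T).$$

An instance is *low-click* if, in every round, every list in $\mathcal S$ receives a click with probability at most $1/2$. Let $\mathcal R_0(T)\le\mathcal R(T)$ be the minimax regret over such instances.

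Logarithms are natural unless a base is given, and $\mathrm{kl}$ denotes the Bernoulli relative entropy. From $T\ge d^3$ we get

$$n\ge2,\qquad T\le\tfrac32d^2n,\qquad T\le(n+1)^3. \tag{3}$$

### 3.2. Algorithm

**Theorem 3.1** (special case of the minimax theorem in (Sion, 1958)) *Let $\mathcal S$ be finite, let $\Theta$ be nonempty, and let $\phi:\mathcal S\times\Theta\to\mathbb R$ be bounded. Then*

$$\min_\pi\sup_{\theta\in\Theta}\mathbb E_{A\sim\pi}\phi(A,\theta)=\sup_\mu\min_{A\in\mathcal S}\mathbb E_{\theta\sim\mu}\phi(A,\theta),$$

*where $\pi$ ranges over distributions on $\mathcal S$ and $\mu$ over finitely supported distributions on $\Theta$.*

Algorithm 1, PrefixCascade, uses only the first $N$ positions. It forecasts their click probabilities and then solves a game of the above form. Early positions get their own forecasters, so that they do not pay for the precision needed by late ones.

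Let $K_{-1}=0$ and $K_\ell=T^{2^\ell}$ for $\ell\ge0$. Block $\ell$ is $B_\ell=\{k\le N:K_{\ell-1}<k\le K_\ell\}$. Put $\delta_\ell=1/(2TK_\ell)$, and let $\mathcal N_\ell$ be a $\delta_\ell$-net of the unit ball with at most $(3/\delta_\ell)^d$ points. Each $\vartheta\in\mathcal N_\ell$ carries a weight $W_\ell(\vartheta)$ and predicts

$$e_{\ell,\vartheta}(x)=\frac{\operatorname{clip}_{[0,1]}(\vartheta^\top x)+\delta_\ell}{1+2\delta_\ell}\in(0,1).$$

For a list $A$ and a position $k\in B_\ell$ of it, the forecast $h_k$ is the average of $e_{\ell,\vartheta}(X_{t,a_k})$ over $\vartheta\in\mathcal N_\ell$, with weights proportional to

$$W_\ell(\vartheta)\prod_{i\in B_\ell,\ i<k}\bigl(1-e_{\ell,\vartheta}(X_{t,a_i})\bigr). \tag{4}$$

Beyond the end of $A$ we set $h_k=0$. Define

$$\hat q_i=\prod_{j<i}(1-h_j),\qquad \hat F_k(A)=1-\hat q_{k+1},\qquad D_{t,k}(A,\theta)=\sum_{i\le k}q_i\,\mathrm{kl}(w_i,h_i).$$

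By the chain rule, $D_{t,k}$ is the relative entropy between the laws of the feedback from the first $k$ positions under $w$ and under $h$.

**Lemma 3.2** *However the lists are chosen, for every $k\le N$,*

$$\mathbb E\sum_{t=1}^TD_{t,k}(\mathbf A_t,\theta_*)\le16d\log(kT).$$

*Proof.* Fix $\ell$ and order the outcomes observed in block $\ell$ chronologically. There are at most $TK_\ell$ of them. Let $P$ be the product of their true probabilities, and $Q$ the product of their forecast probabilities. By (4) and the update in Algorithm 1, $Q$ telescopes to the average of the final weights $W_\ell(\vartheta)$.

The net point closest to $\theta_*$ gives every outcome at least $(1+2\delta_\ell)^{-1}$ times its true probability. Hence

$$\log(P/Q)\le\log|\mathcal N_\ell|+2\delta_\ell TK_\ell\le d\log(6TK_\ell)+1\le4d\log K_\ell,$$

using $K_\ell\ge T\ge8$.

Position $i$ is examined with probability $q_i$, and it then contributes $\mathrm{kl}(w_i,h_i)$ in expectation. So

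$$\mathbb E\log(P/Q)=\mathbb E\sum_t\sum_{i\in B_\ell}q_i\,\mathrm{kl}(w_i,h_i).$$

If $k\in B_\ell$, summing over blocks $0,\dots,\ell$ gives at most $8d\log K_\ell$, and $K_\ell\le(kT)^2$. □

For $k<N$ let $\alpha_k=\gamma_k-\gamma_{k+1}$ and $\beta_k=\gamma_k^2-\gamma_{k+1}^2$. Let $\alpha_N=\gamma_N$ and $\beta_N=\gamma_N^2$. By (2), the reward from the first $N$ positions is $g_t(A,\theta)=\sum_{k\le N}\alpha_kF_k(A,\theta)$. Put

$$U_\gamma=\sum_{k=1}^N\alpha_k\sqrt{\log(kT)}. \tag{5}$$

The algorithm has two modes.

- In *general mode*, $\Theta_t$ is the set of $\theta$ in the unit ball with $\theta^\top X_{t,a}\in[0,1]$ for all $a$, and $\lambda_k=\frac{21}8\alpha_k\sqrt{T/\log(kT)}$.
- In *low-click mode*, $\Theta_t$ keeps only those $\theta$ under which every feasible list has click probability at most $1/2$ in round $t$, and $\lambda_k=\frac{13}8\beta_k\sqrt{T/H_\gamma}$.

**Theorem 3.3** *Let $d\ge2$ and $T\ge d^3$. For every $E$, $\mathcal S$ and $\gamma$:*

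*(a) in general mode, $R(T)\le86\,d\sqrt T\,U_\gamma$ on every instance;*

*(b) in low-click mode, $R(T)\le54\,d\sqrt{TH_\gamma}$ on every low-click instance.*

---

**Algorithm 1** PrefixCascade

//Initialization

$W_\ell(\vartheta)\leftarrow1$ for every nonempty block $\ell$ and every $\vartheta\in\mathcal N_\ell$

**for** $t=1,\dots,T$ **do**

> //Forecast
>
> Read the features, and compute the forecasts by (4) for every $A\in\mathcal S$
>
> //Trade regret against forecast error
>
> $\phi_t(A,\theta)\leftarrow\max_{A'\in\mathcal S}g_t(A',\theta)-g_t(A,\theta)-\sum_{k\le N}\lambda_kD_{t,k}(A,\theta)$
>
> Play $\mathbf A_t\sim\pi_t$, where $\pi_t$ minimizes $\sup_{\theta\in\Theta_t}\mathbb E_{A\sim\pi}\phi_t(A,\theta)$
>
> //Update weights
>
> For each examined position in a block $B_\ell$, with feature $x$, multiply every $W_\ell(\vartheta)$ by $e_{\ell,\vartheta}(x)$ if it was clicked and by $1-e_{\ell,\vartheta}(x)$ otherwise

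**end for**

---

*Proof.* Suppose the game solved in each round has value at most $V$. We have $\theta_*\in\Theta_t$ and $0\le f_t-g_t\le\gamma_{N+1}$, so Lemma 3.2 gives

$$R(T)\le TV+16d\sum_{k\le N}\lambda_k\log(kT)+T\gamma_{N+1}. \tag{6}$$

The last term vanishes unless $N=2^n$. In that case (3) gives $T\le2d\sqrt{T\log N}$, and therefore

$$T\gamma_{N+1}\le2d\sqrt T\,\gamma_N\sqrt{\log N}\le2d\sqrt T\min\{U_\gamma,\sqrt{H_\gamma}\}. \tag{7}$$

By Theorem 3.1, the value of the game is at most $\sup_\mu(\rho-\sum_k\lambda_k\bar D_k)$, with $\rho$ and $\bar D_k$ as in Lemma 3.6 below. We combine that lemma with the inequality

$$\sqrt{dD}\le\tfrac18D\sqrt{T/z}+2d\sqrt{z/T}\qquad(D\ge0,\ z>0).$$

For (a), take $D=\bar D_k$ and $z=\log(kT)$ in each term. This gives $V=42dU_\gamma/\sqrt T$. The first two terms of (6) then each equal $42d\sqrt TU_\gamma$.

For (b), take $D=\sum_k\beta_k\bar D_k$ and $z=H_\gamma$. This gives $V=26d\sqrt{H_\gamma/T}$. Moreover,

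$$\sum_{k\le N}\beta_k\log(kT)=\gamma_1^2\log T+\sum_{k<N}\gamma_{k+1}^2\log(1+1/k)\le H_\gamma .$$

So the first two terms of (6) are each at most $26d\sqrt{TH_\gamma}$. Adding (7) proves both claims. □

The next three lemmas supply the bound on the game.

**Lemma 3.4** *Let $(u,v)$ be a finitely supported random pair of vectors in $\mathbb R^m$, and let $y=\max\{u^\top v,0\}$. Let $(u',v',y')$ be an independent copy. Then*

$$(\mathbb Ey)^2\le4m\,\mathbb E\min\{yy',(u'^\top v)^2\}.$$

*Proof.* Let $M$ be an $r\times r$ matrix with unit diagonal and rank at most $m$, and put $Z=\sum_{i\ne j}\min\{1,M_{ij}^2\}$. We first show that $r\le m+Z$.

Let $Z_1$ be the number of entries with $|M_{ij}|>1$. For each such entry delete row $i$ and column $i$. The remaining matrix $M'$ has order $r'\ge r-Z_1$. Its trace is at most the sum of its singular values, so

$$r'^2=(\operatorname{tr}M')^2\le m\|M'\|_F^2\le m(r'+Z-Z_1).$$

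If $r'>m$, dividing by $r'$ gives $r'\le m+Z-Z_1$. The same bound is trivial if $r'\le m$. Hence $r\le m+Z$.

We may assume $\mathbb Ey>0$. Draw $2m$ independent triples $(u_i,v_i,y_i)$ from the given law reweighted by $y/\mathbb Ey$, and set $M_{ij}=u_i^\top v_j/\sqrt{y_iy_j}$. Then $Z\ge m$ always. Undoing the reweighting,

$$m\le\mathbb EZ=2m(2m-1)\,\frac{\mathbb E\min\{yy',(u'^\top v)^2\}}{(\mathbb Ey)^2}.\qquad\square$$

In the next two lemmas the round is fixed, and we drop $t$ from $g_t$ and $D_{t,k}$.

**Lemma 3.5** *For every list, every $\theta\in\Theta_t$, every $k\le N$ and all $\omega_i\ge0$,*

$$\sum_{i\le k}\omega_i\min\{q_i,\hat q_i\}|w_i-h_i|\le2\Bigl(\sum_{i\le k}\omega_i^2q_i\,\mathrm{kl}(w_i,h_i)\Bigr)^{1/2}, \tag{8}$$

$$\min\Bigl\{\hat q_{k+1},\Bigl(\sum_{i\le k}\hat q_i|w_i-h_i|\Bigr)^2\Bigr\}\le64D_k. \tag{9}$$

*Proof.* The standard bound $(\sqrt w-\sqrt h)^2\le\mathrm{kl}(w,h)$ implies $|w-h|\le\sqrt{2(w+h)\,\mathrm{kl}(w,h)}$. Also $\sum_iq_iw_i\le1$ and $\sum_i\hat q_ih_i\le1$. Cauchy–Schwarz now gives (8).

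For (9) we may assume $D_k\le\hat q_{k+1}/4$. For $i\le k$, apply the data processing inequality to the event that position $i$ is reached:

$$(\sqrt{q_i}-\sqrt{\hat q_i})^2\le\mathrm{kl}(q_i,\hat q_i)\le D_k\le\hat q_i/4.$$

Hence $q_i\ge\hat q_i/4$. Then (8) with $\omega_i=1$ gives $\sum_{i\le k}\hat q_i|w_i-h_i|\le8\sqrt{D_k}$. □

**Lemma 3.6** *Let $\theta,\theta'$ be independent draws from a finitely supported $\mu$ on $\Theta_t$. Let $A_\theta$ maximize $g(\cdot,\theta)$, and put*

$$\rho=\mathbb E[g(A_\theta,\theta)-g(A_{\theta'},\theta)],\qquad\bar D_k=\mathbb ED_k(A_{\theta'},\theta).$$

*Then $\rho\le21\sum_k\alpha_k\sqrt{d\bar D_k}$. In low-click mode, also $\rho\le13\sqrt{d\sum_k\beta_k\bar D_k}$.*

*Proof.* Let $G_k(A,\theta)=F_k(A,\theta)-\hat F_k(A)$. Since $A_\theta$ and $A_{\theta'}$ have the same law,

$$\rho=\sum_k\alpha_k\bigl(\mathbb EG_k(A_\theta,\theta)-\mathbb EG_k(A_{\theta'},\theta)\bigr). \tag{10}$$

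Replacing $w$ by $h$ one position at a time gives

$$G_k(A,\theta)=\sum_{i\le k}\xi_{i,k}\hat q_i(w_i-h_i),\qquad \xi_{i,k}=\prod_{i<j\le k}(1-w_j)\in[0,1]. \tag{11}$$

Define vectors in $\mathbb R^{d+1}$ by

$$v(\theta)=(\theta,1),\qquad u_k(\theta)=\sum_{i\le k}\xi_{i,k}\hat q_i\,(X_{t,a_i},-h_i),$$

where every quantity in the sum is evaluated at $(A_\theta,\theta)$. Then $u_k(\theta)^\top v(\theta)=G_k(A_\theta,\theta)$.

*First bound.* Apply Lemma 3.4 to $(u_k(\theta),v(\theta))$. With $\hat q$, $w$ and $h$ evaluated at $(A_{\theta'},\theta)$,

$$y\le1,\qquad y'\le\hat q_{k+1},\qquad|u_k(\theta')^\top v(\theta)|\le\sum_{i\le k}\hat q_i|w_i-h_i|.$$

The middle inequality holds because $F_k\le1$ and $\hat q_{k+1}$ depends only on the list. By (9),

$$\mathbb EG_k(A_\theta,\theta)\le16\sqrt{(d+1)\bar D_k}.$$

Pinsker's and Jensen's inequalities give $-\mathbb EG_k(A_{\theta'},\theta)\le\sqrt{\bar D_k/2}$. For $d\ge2$ these two bounds sum to at most $21\sqrt{d\bar D_k}$. Substitute into (10).

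*Second bound.* Let $G=\sum_k\alpha_kG_k$ and $u=\sum_k\alpha_ku_k$. We have $\sum_{k\ge i}\alpha_k=\gamma_i$ and $\sum_{k\ge i}\beta_k=\gamma_i^2$. In low-click mode $q_i\ge1/2\ge\hat q_i/2$. By (11) and (8), both $|u(\theta')^\top v(\theta)|$ and $|G(A_{\theta'},\theta)|$ are at most

$$\sum_{i\le N}\gamma_i\hat q_i|w_i-h_i|\le4\Bigl(\sum_k\beta_kD_k(A_{\theta'},\theta)\Bigr)^{1/2}.$$

Apply Lemma 3.4 to $(u(\theta),v(\theta))$ and use (10). This gives

$$\rho\le(8\sqrt{d+1}+4)\Bigl(\sum_k\beta_k\bar D_k\Bigr)^{1/2},$$

and $8\sqrt{d+1}+4\le13\sqrt d$. □

### 3.3. Lower Bound

**Theorem 3.7** *Let $d\ge2$ and $T\ge d^3$. For every $K$ and $\gamma$,*

$$\mathcal R_0(T)\ge\frac{d\sqrt{TH_\gamma}}{1100}.$$

*The features of the hard instances are fixed before play. If $K<\infty$ and $\gamma_1=\dots=\gamma_K$, the bound holds with $|E|=2^{d-1}K$ and $\mathcal S$ the set of all lists of length $K$.*

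*Proof.* We make two choices of epochs in Lemma 3.8 below.

*Single items.* Let $J=1+\lfloor\log_{18}n\rfloor$, $m_j=1$ and $T_j=d^2\lfloor n/J\rfloor$. The hypotheses of the lemma hold because $n\ge18^{J-1}\ge J9^{J-1}$. Since $18^J\ge n+1$, (3) gives $J\ge\frac19\log T$. It also gives $T_j\ge d^2n/(2J)\ge T/(3J)$. Thus

$$\sum_j\gamma_{m_j}\sqrt{T_j}\ge\sqrt{\frac T{27}\,\gamma_1^2\log T}.$$

*Growing lists.* Let $m_j=3^{j-1}$, and let $J'\le n$ be the number of $j\ge1$ with $m_j\le N$. Put

$$J=\min\{J',\lfloor n/2\rfloor\}\ge J'/3,\qquad \Gamma=\sum_{j\le J}\gamma_{m_j}^2 .$$

By monotonicity of $\gamma$,

$$\sum_{k\le N}\frac{\gamma_k^2}k\le2\sum_{j\le J'}\gamma_{m_j}^2\le6\Gamma.$$

Take $T_j=d^2\lceil n\gamma_{m_j}^2/(2\Gamma)\rceil$ for $j\le J$. Then $T_j\ge d^2$ and $\sum_jT_j\le d^2(n/2+J)\le T$, so the hypotheses hold. Moreover,

$$\sum_j\gamma_{m_j}\sqrt{T_j}\ge d\sqrt{n\Gamma/2}\ge\sqrt{\frac T{18}\sum_{k\le N}\frac{\gamma_k^2}k}.$$

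The larger of the two bounds is at least $\sqrt{TH_\gamma/45}$, and $160\sqrt{45}<1100$.

For constant discounts, replace every $m_j$ by $K$. This preserves the hypotheses and the values $\gamma_{m_j}$, and the last part of the lemma applies. □

**Lemma 3.8** *Let $m_1,\dots,m_J\le K$ and $T_1,\dots,T_J$ be positive integers with*

$$\sum_jT_j\le T,\qquad T_j\ge d^2,\qquad m_j\sqrt{T_j}\ge3^{j-1}d.$$

*There are $E$ and $\mathcal S$ such that every algorithm has*

$$R(T)\ge\frac d{160}\sum_j\gamma_{m_j}\sqrt{T_j}$$

*on some low-click instance with features fixed before play. If every $m_j$ equals $K$, one may take $|E|=2^{d-1}K$ and let $\mathcal S$ be the set of all lists of length $K$.*

*Proof. The instances.* Let $b=d-1$ and $M=\max_jm_j$. The items are the pairs $(k,v)$ with $1\le k\le M$ and label $v\in\{\pm1\}^b$. The feasible lists are $((1,v^1),\dots,(M,v^M))$, with arbitrary labels. Put

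$$\epsilon_j=\frac{3^{-j}}{2\sqrt b},\qquad p_j=\frac1{4m_j},\qquad s_j=\frac{p_j}{3\epsilon_j\sqrt{T_j}}.$$

An instance is indexed by sign vectors $\sigma_1,\dots,\sigma_J\in\{\pm1\}^b$. Define

$$\psi_j=\sum_{i<j}\epsilon_i\sigma_i,\qquad r_j=\sum_{i\ge j}\epsilon_i\sigma_i,\qquad\theta_*=(1/2,\ r_1).$$

Epoch $j$ lasts $T_j$ rounds. During it, item $(k,v)$ has the zero feature if $k>m_j$. Otherwise we call the item *live* and give it the feature

$$x_j(v)=\bigl(2p_j-2s_jv^\top\psi_j,\ s_jv\bigr).$$

Any rounds after the last epoch reuse its features.

We have $\|\psi_j\|_2,\|r_1\|_2\le1/4$ and

$$s_j\sqrt b=\frac{3^{j-1}b}{2m_j\sqrt{T_j}}\le\frac12 .$$

Hence $\|\theta_*\|_2\le1$ and $\|x_j(v)\|_2^2\le9/16+1/4<1$. Since $\sum_{i>j}\epsilon_i\le\epsilon_j/2$, each coordinate $c$ satisfies

$$\epsilon_j/2\le\sigma_{j,c}\,r_{j,c}\le3\epsilon_j/2. \tag{12}$$

Together with $b\le\sqrt{T_j}$, this gives

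$$\theta_*^\top x_j(v)=p_j+s_jv^\top r_j\in[p_j/2,\ 3p_j/2]. \tag{13}$$

Every list therefore has click probability at most $3/8$, so the instance is low-click.

*Regret in one round.* Let round $t$ lie in epoch $j$. Let $z_{t,c}$ be the fraction of the $m_j$ live items of $\mathbf A_t$ whose label differs from $\sigma_j$ in coordinate $c$. Let $w^\circ$ be the click probability of a live item with label $\sigma_j$. By (12) and (13), each differing coordinate lowers the click probability by at least $s_j\epsilon_j$.

Compare $\mathbf A_t$ with the list whose labels all equal $\sigma_j$. Every $F_k$ is at least as large for that list, so (2) gives

$$\begin{aligned}\Delta_t&\ge\gamma_{m_j}\Bigl[\prod_{k\le m_j}(1-w_k)-(1-w^\circ)^{m_j}\Bigr]\\&\ge\gamma_{m_j}(1-w^\circ)^{m_j-1}\sum_{k\le m_j}(w^\circ-w_k)\\&\ge\frac58\,\gamma_{m_j}m_js_j\epsilon_j\sum_cz_{t,c}=\frac{5\gamma_{m_j}}{96\sqrt{T_j}}\sum_cz_{t,c}.\end{aligned} \tag{14}$$

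*Information about one sign.* Let $\sigma'$ be $\sigma$ with $\sigma_{j,c}$ flipped. The two instances have identical features through epoch $j$. In epoch $i\le j$, the click probabilities of a live item differ by

$$2s_i\epsilon_j=3^{i-j}\frac{2p_i}{3\sqrt{T_i}} .$$

We use $\mathrm{kl}(w,w')\le(w-w')^2/(w'(1-w'))$. By (13), the denominator is at least $5p_i/16$. At most $m_iT_i$ live outcomes are observed in epoch $i$. By the chain rule, the relative entropy between the histories through epoch $j$ is at most

$$\sum_{i\le j}m_iT_i\cdot9^{i-j}\frac{4p_i^2}{9T_i}\cdot\frac{16}{5p_i}=\frac{16}{45}\sum_{i\le j}9^{i-j}\le\frac25.$$

By Pinsker's inequality, their total variation distance is below $1/2$.

On any fixed history, the values of $z_{t,c}$ for $\sigma$ and for $\sigma'$ sum to one. Hence $\mathbb E_\sigma z_{t,c}+\mathbb E_{\sigma'}z_{t,c}\ge1/2$, and $\mathbb Ez_{t,c}\ge1/4$ for uniformly random $\sigma$. By (14), the average regret is at least

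$$\frac{5b}{384}\sum_j\gamma_{m_j}\sqrt{T_j}\ge\frac d{160}\sum_j\gamma_{m_j}\sqrt{T_j}.$$

If every $m_j$ equals $K$, all items are always live. The argument then uses only the labels in the played list, so it also applies when all lists of length $K$ are feasible. □

### 3.4. Consequences

**Corollary 3.9** *Let $d\ge2$ and $T\ge d^3$. The constants below are universal, except that in (d) they depend on $\tau$.*

*(a) For all discounts, $\mathcal R_0(T)=\Theta(d\sqrt{TH_\gamma})$ and*

$$1\le\frac{\mathcal R(T)}{\mathcal R_0(T)}\le O\left(\sqrt{\log\Bigl(2+\frac{\log N}{\log T}\Bigr)}\right).$$

*(b) If $\gamma_k=1$ for all $k\le K$, then $\mathcal R(T)=\Theta(\min\{T,d\sqrt{T\log(KT)}\})$.*

*(c) If $K=\infty$ and $d$ is fixed, then $\mathcal R(T)=o(T)$ if and only if $\gamma_k\to0$.*

*(d) If $K=\infty$ and $\gamma_k=(\log_2(k+1))^{-\tau}$, then $\mathcal R(T)=\Theta(d^{2\tau}T^{1-\tau})$ for $0\le\tau<1/2$, and $\mathcal R(T)=\Theta(d\sqrt{T\log T})$ for $\tau>1/2$.*

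*Proof.* Summation by parts in (5) and the mean value theorem give

$$U_\gamma\le\gamma_1\sqrt{\log T}+\sum_{k<N}\frac{\gamma_k}{2k\sqrt{\log(kT)}}. \tag{15}$$

(a) The first claim combines Theorems 3.3(b) and 3.7. Applying Cauchy–Schwarz to (15) and comparing the resulting sum with an integral,

$$U_\gamma^2\le H_\gamma\Bigl(1+\sum_{k\le N}\frac1{k\log(kT)}\Bigr)\le H_\gamma\Bigl(2+\log\frac{\log(NT)}{\log T}\Bigr).$$

Now use Theorem 3.3(a).

(b) Here $U_\gamma^2=\log(NT)\le H_\gamma$. By (3), $\log(NT)\asymp\min\{\log(KT),n\}$ and $d\sqrt{Tn}\asymp T$.

(c) If $\inf_k\gamma_k>0$, then $H_\gamma=\Omega(n)$ and the regret is linear. In the other direction, for every fixed $m$,

$$U_\gamma\le\sqrt{\log(mT)}+\gamma_m\sqrt{\log(NT)}.$$

Hence $\limsup_T\mathcal R(T)/T=O(\gamma_m)$, and we let $m\to\infty$.

(d) If $\tau>1/2$, the sum in (15) is bounded, and $H_\gamma\ge\log T$. If $\tau<1/2$, then (15) and (3) give $U_\gamma=O(n^{1/2-\tau})$, while $H_\gamma\ge\gamma_N^2\log N=\Omega(n^{1-2\tau})$. □

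For $K\le T^{O(1)}$ we have $H_\gamma\asymp\gamma_1^2\log T$, so part (a) gives the first row of the table in Section 1.

We do not know whether the ratio in (a) is always bounded. In particular, at the critical exponent $\tau=1/2$ the low-click rate is $\Theta(d\sqrt{T\log T})$, but our upper bound for general instances is only $O(d\sqrt T\log T)$.

## References

Choi, Hyun-jun, Lee, Joongkyu, and Oh, Min-hwan. True impact of cascade length in contextual cascading bandits. In *Advances in Neural Information Processing Systems*, 2025.

Combes, Richard, Magureanu, Stefan, Proutiere, Alexandre, and Laroche, Cyrille. Learning to rank: Regret lower bounds and efficient algorithms. In *ACM SIGMETRICS*, 2015.

Dong, Shi, Ma, Tengyu, and Van Roy, Benjamin. On the performance of Thompson sampling on logistic bandits. In *Conference on Learning Theory*, 2019.

Foster, Dylan J., Gentile, Claudio, Mohri, Mehryar, and Zimmert, Julian. Adapting to misspecification in contextual bandits. In *Advances in Neural Information Processing Systems*, 2020.

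Foster, Dylan J., Kakade, Sham M., Qian, Jian, and Rakhlin, Alexander. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Jin, Tianyuan. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

Katariya, Sumeet, Kveton, Branislav, Szepesvári, Csaba, and Wen, Zheng. DCM bandits: Learning to rank with multiple clicks. In *International Conference on Machine Learning*, 2016.

Kveton, Branislav, Szepesvári, Csaba, Wen, Zheng, and Ashkan, Azin. Cascading bandits: Learning to rank in the cascade model. In *International Conference on Machine Learning*, 2015.

Li, Shuai, Wang, Baoxiang, Zhang, Shengyu, and Chen, Wei. Contextual combinatorial cascading bandits. In *International Conference on Machine Learning*, 2016.

Li, Yingkai, Wang, Yining, and Zhou, Yuan. Nearly minimax-optimal regret for linearly parameterized bandits. In *Conference on Learning Theory*, 2019.

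Liu, Xutong, Zuo, Jinhang, Wang, Siwei, Lui, John C. S., Hajiesmaili, Mohammad, Wierman, Adam, and Chen, Wei. Contextual combinatorial bandits with probabilistically triggered arms. In *International Conference on Machine Learning*, 2023.

Russo, Daniel and Van Roy, Benjamin. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30, 2016.

Sion, Maurice. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

Vial, Daniel, Sanghavi, Sujay, Shakkottai, Sanjay, and Srikant, R. Minimax regret for cascading bandits. In *Advances in Neural Information Processing Systems*, 2022.

Zhang, Tong. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2):834–857, 2022.
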